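\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Exponential complexity of proximal Adam for convex problems with total variation and polynomial rates for separable regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Huang proved that deterministic proximal Adam has an $O(1/N)$ stationarity rate, and a linear rate under a proximal Polyak--{\L}ojasiewicz inequality, with constants polynomial in the condition number $K$ of the adaptive metric. We show that no such polynomial bound exists for the objective gap of convex problems. For each stabilizer $\varepsilon\le10^{-6}$ we construct a convex $L$-smooth loss, regularized by one-dimensional total variation, with $K=1+1/\varepsilon$ and dimension $O(\sqrt K)$. Proximal gradient reduces its gap by a factor of four in $O(\sqrt K)$ iterations. Proximal Adam needs $2^{\Omega(\sqrt K)}$ iterations, for every constant step size $\alpha\le\varepsilon/L$ and all $\beta_1\le\beta_2\le1-10^{-6}$. Under the step-size condition of Zhu and Huang we prove that $\sqrt K$ is the correct order of the exponent. On every convex problem with a minimizer and initial gap $\Delta$, the last iterate converges at the rate $O(1/N)$, and for large $K$ and $L\Delta/\varepsilon^2$ the worst-case constant contains a factor $(L\Delta/\varepsilon^2)^{\Theta(\sqrt K)}$. For separable regularizers, including the $\ell_1$ norm and box constraints, the constant is polynomial.
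\end{abstract}

\noindent\textbf{Keywords:} Proximal Adam, Convex composite optimization, Lower bounds, Total variation

\noindent\textbf{MSC Classification:} 90C25, 90C60, 65K10

\section{Introduction}\label{sec:intro}

Many regularized estimation problems take the form
\begin{equation}\label{eq:composite}
\min_{x\in\mathbb R^d}\ \Phi(x)=f(x)+h(x),
\end{equation}
where $f$ is convex and $L$-smooth and $h$ is convex but nonsmooth. The regularizer may act on each coordinate separately, as the $\ell_1$ norm does, or it may couple coordinates, as total variation does. The proximal gradient guarantee is the same in both cases. With step size $1/L$ and any minimizer $x^*$,
\begin{equation}\label{eq:pg}
\Phi(x_N)-\Phi(x^*)\le\frac{L\|x_0-x^*\|^2}{2N};
\end{equation}
see \cite[Theorem~3.1]{beck}.

Proximal Adam \cite{kingma,melchior} averages the gradients and takes the proximal step in a diagonal metric $D_t$ formed from their squares. Barakat and Bianchi \cite{barakat} obtained deterministic rates for $h=0$, and Zhu and Huang \cite{zh} recently treated the composite problem. They assume $\underline mI\preceq D_t\preceq MI$ and prove an $O(1/N)$ stationarity bound without convexity of $f$, together with linear convergence under a proximal Polyak--{\L}ojasiewicz (PL) inequality. Their constants are polynomial in $K=M/\underline m$, which they interpret as the cost of adapting each coordinate. Their theorems apply equally to their Lasso and total-variation examples. We ask whether this remains true for the counterpart of \eqref{eq:pg}, with convexity in place of the PL inequality.

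Existing theory does not settle this question. Variable-metric analyses of convex problems typically assume summable changes of the metric \cite{combettes,bonettini}, or use the radius of a sublevel set in place of the initial distance \cite{lee}. Liu et al.\ \cite{liu} removed the bounded-domain assumption for AdaGrad, but without a regularizer. Known counterexamples for Adam use losses that change over time \cite{reddi} or step sizes that permit limit cycles \cite{bock}. Divergence and exponential lower bounds for AdaGrad-type methods have been obtained under generalized smoothness or Lipschitz conditions \cite{besancon,kovalev}. The closest negative result is due to Bojovic, Salzo, and Pontil \cite{bojovic}. They observe that $\nabla f$ need not vanish at a composite minimizer, and deduce that AdaGrad can miss the usual polynomial rate on a one-dimensional problem. We exploit the same mismatch in a different way: gradient components that are cancelled by the regularizer steer the iterates exponentially far from a nearby minimizer.

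We prove the following.
\begin{enumerate}
\item With $h=\TV$, $\|\nabla f\|_\infty\le1$, and $\varepsilon\le10^{-6}$, proximal Adam with a constant step size and $\beta_1\le\beta_2$ can need $(1/\delta)^{\Omega(\sqrt K)}$ iterations to reduce the gap from $1$ to $\delta\le1/4$. Here $L$, the dimension, and the initial distance are polynomial in $K$, $1/\delta$, $\alpha$, and $1/(1-\beta_2)$. The result also covers the RMSProp and AMSGrad metrics (Theorem~\ref{thm:lower}).
\item Under the step-size condition of \cite{zh}, an exponent of order $\sqrt K$ suffices for every bounded sequence of metrics (Theorem~\ref{thm:upper}).
\item Under the same condition, the last iterate of proximal Adam has an $O(1/N)$ objective gap, with no assumption on the sublevel sets. Its constant again has an exponent of order $\sqrt K$, and this order is optimal (Theorem~\ref{thm:rate} and Corollary~\ref{cor:sharp}).
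\item If in addition $h$ is separable, the constant is polynomial (Theorem~\ref{thm:separable}).
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:descent} gives the descent estimates. Section~\ref{sec:lower} constructs the example. Section~\ref{sec:upper} proves the upper bounds for general regularizers, Section~\ref{sec:separable} treats separable ones, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{The weighted proximal iteration}

For $D\succ0$ let $\|u\|_D^2=\langle u,Du\rangle$, and let $\prox_{\alpha h}^D(z)$ be the minimizer of $h(y)+\|y-z\|_D^2/(2\alpha)$. Fix $\alpha,\varepsilon>0$ and $0\le\beta_1\le\beta_2<1$. With $g_t=\nabla f(x_t)$ and $m_0=v_0=0$, we study
\begin{equation}\label{eq:iter}
\begin{aligned}
m_{t+1}&=\beta_1m_t+(1-\beta_1)g_t,&
v_{t+1}&=\beta_2v_t+(1-\beta_2)g_t\odot g_t,\\
s_t&=\frac{m_{t+1}}{1-\beta_1^{t+1}},&
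x_{t+1}&=\prox_{\alpha h}^{D_t}\bigl(x_t-\alpha D_t^{-1}s_t\bigr).
\end{aligned}
\end{equation}
\emph{Proximal Adam} is the choice
\[
D_t=\diag\bigl(\sqrt{\hat v_{t+1}}+\varepsilon\bigr),\qquad
\hat v_{t+1}=\frac{v_{t+1}}{1-\beta_2^{t+1}}.
\]
Square roots and absolute values of vectors are taken componentwise. Put $d_t=x_{t+1}-x_t$. The proximal step is characterized by
\begin{equation}\label{eq:opt}
r_t:=-\frac1\alpha D_td_t-s_t\in\partial h(x_{t+1}).
\end{equation}
In particular, $\zeta_{t+1}:=g_{t+1}+r_t$ belongs to $\partial\Phi(x_{t+1})$.

\subsection{Averaging weights}

For $0\le\beta<1$ and $0\le j\le t$, let $\pi^\beta_{t,j}=(1-\beta)\beta^{t-j}/(1-\beta^{t+1})$, with $0^0=1$. These weights sum to one over $j$, and
\begin{equation}\label{eq:weights}
\pi^\beta_{t,j}\ge(1-\beta)\beta^{t-j},\qquad
\sum_{j\le k}\pi^\beta_{t,j}\le\beta^{t-k}\quad(k\le t).
\end{equation}
We have $s_t=\sum_j\pi^{\beta_1}_{t,j}g_j$ and $\hat v_{t+1}=\sum_j\pi^{\beta_2}_{t,j}g_j\odot g_j$. Minkowski's inequality in each coordinate gives
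\begin{equation}\label{eq:mink}
\bigl\|\sqrt{\hat v_{t+1}}-|c|\bigr\|^2\le\sum_{j\le t}\pi^{\beta_2}_{t,j}\|g_j-c\|^2
\qquad(c\in\mathbb R^d).
\end{equation}
We also need
\begin{equation}\label{eq:lag}
\sum_{t\ge0}\sum_{j\le t}\pi^\beta_{t,j}\|x_{t+1}-x_j\|^2
\le\frac{1+\beta}{(1-\beta)^2}\sum_{k\ge0}\|d_k\|^2.
\end{equation}
To see this, use $\|x_{t+1}-x_j\|^2\le(t+1-j)\sum_{k=j}^t\|d_k\|^2$. For fixed $t$, the coefficient of $\|d_k\|^2$ is then
\[
(t-k)\sum_{j\le k}\pi^\beta_{t,j}+\sum_{i\le k}\sum_{j\le i}\pi^\beta_{t,j}
\le\beta^{t-k}\Bigl(t-k+\frac1{1-\beta}\Bigr).
\]
Summing over $t\ge k$ gives \eqref{eq:lag}.

\subsection{Standing assumptions}

\begin{assumption}[Convexity and smoothness]\label{ass:convex}
The function $f$ is convex with $L$-Lipschitz gradient, $h$ is proper, closed, and convex, and $\Phi$ has a minimizer $x^*$. The initial gap $\Delta=\Phi(x_0)-\Phi(x^*)$ is positive and finite.
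\end{assumption}

\begin{assumption}[Metric and step size]\label{ass:metric}
For some $0<\underline m\le M$ we have $\underline mI\preceq D_t\preceq MI$ for all $t$, and
\begin{equation}\label{eq:step}
\alpha\le\frac{\underline m(1-\beta_1)}{L(1+\beta_1)}.
\end{equation}
For proximal Adam we take $\underline m=\varepsilon$ and $M=G_\infty+\varepsilon$, where $G_\infty\ge\sup_t\|g_t\|_\infty$.
\end{assumption}

Condition \eqref{eq:step} is the one in \cite[Theorem~3]{zh}. We write
\[
K=\frac M{\underline m},\qquad
\Xi_t=\Phi(x_t)-\Phi(x^*),\qquad
\rho_0=\|x_0-x^*\|+4\sqrt{\Delta/L}.
\]

\section{Composite descent and stationarity}\label{sec:descent}

We use the momentum-error estimate of \cite[Lemma~3]{zh} and a metric-weighted version of the Lyapunov function in \cite[Theorem~6]{zh}. With $A_{-1}=0$, define
\[
Q_t=\frac1\alpha\|d_t\|_{D_t}^2,\qquad
A_t=\beta_1A_{t-1}+(1-\beta_1)Q_t,
\]
\[
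H_t=Q_t+\beta_1A_{t-1},\qquad
P_t=\Xi_t+\frac{5\beta_1}{8(1-\beta_1)}A_{t-1}.
\]
Thus $Q_t\le H_t$, $A_t\le H_t$, and $P_0=\Delta$.

\begin{lemma}[Composite descent]\label{lem:descent}
Under Assumptions~\ref{ass:convex} and \ref{ass:metric},
\begin{gather}
H_t\le8(P_t-P_{t+1}),\label{eq:descent}\\
\max\{\|g_t-s_t\|,\|g_{t+1}-s_t\|\}\le\sqrt{\underline mH_t/\alpha},\label{eq:error}\\
\|d_t\|\le\sqrt{\alpha H_t/\underline m},\qquad
\|\zeta_{t+1}\|\le2\sqrt{MH_t/\alpha}.\label{eq:residual}
\end{gather}
\end{lemma}

\begin{proof}
Write $\beta=\beta_1$. Smoothness and \eqref{eq:weights} give
\[
\|g_t-s_t\|\le L\sum_{k<t}\beta^{t-k}\|d_k\|,\qquad
\|g_{t+1}-s_t\|\le L\sum_{k\le t}\beta^{t-k}\|d_k\|.
\]
Since $\|d_k\|^2\le\alpha Q_k/\underline m$, Cauchy--Schwarz bounds both right-hand sides by $\frac L{1-\beta}\sqrt{\alpha A_t/\underline m}$. With \eqref{eq:step}, this proves \eqref{eq:error}. Then \eqref{eq:residual} follows from \eqref{eq:opt} and $\|D_td_t\|^2\le\alpha MQ_t$.

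Condition \eqref{eq:step} also gives
\begin{equation}\label{eq:Ld}
L\|d_k\|^2\le\frac{1-\beta}{1+\beta}Q_k.
\end{equation}
By \eqref{eq:opt}, smoothness, and Young's inequality,
\begin{align*}
\Xi_{t+1}-\Xi_t
&\le-Q_t+\|g_t-s_t\|\|d_t\|+\frac L2\|d_t\|^2\\
&\le-Q_t+\frac{L\|d_t\|^2}{2(1-\beta)}+\frac L2\sum_{k<t}\beta^{t-k}\|d_k\|^2
\le-Q_t+\frac{Q_t+\beta A_{t-1}}{2(1+\beta)}.
\end{align*}
Using $A_t-A_{t-1}=(1-\beta)(Q_t-A_{t-1})$, we obtain
\[
P_t-P_{t+1}\ge
\Bigl(1-\frac1{2(1+\beta)}-\frac{5\beta}8\Bigr)Q_t
+\Bigl(\frac58-\frac1{2(1+\beta)}\Bigr)\beta A_{t-1}.
\]
The first bracket is concave on $[0,1]$, with endpoint values $1/2$ and $1/8$. The second is at least $1/8$. This proves \eqref{eq:descent}.
\end{proof}

In particular, $P_t$ is nonincreasing and $\sum_tH_t\le8\Delta$.

\begin{remark}
The lemma gives $\min_{t<N}\dist(0,\partial\Phi(x_{t+1}))^2\le32M\Delta/(\alpha N)$. Moreover, \eqref{eq:descent} does not use the upper bound $M$. Since $-\nabla f(x^*)\in\partial h(x^*)$, the standard inequality for smooth convex functions \cite[Theorem~2.1.5]{nesterovbook} yields
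\begin{equation}\label{eq:coco}
\|g_t-\nabla f(x^*)\|^2\le2L\bigl(f(x_t)-f(x^*)-\langle\nabla f(x^*),x_t-x^*\rangle\bigr)\le2L\Xi_t.
\end{equation}
So for proximal Adam, \eqref{eq:step} already ensures that $G_\infty=\|\nabla f(x^*)\|_\infty+\sqrt{2L\Delta}$ is admissible.
\end{remark}

\section{An exponential lower bound for total variation}\label{sec:lower}

In this section $h(x)=\TV(x)=\sum_i|x^{(i+1)}-x^{(i)}|$, where superscripts denote coordinates. We allow any diagonal metrics with
\begin{equation}\label{eq:class}
\sqrt{v_{t+1}^{(i)}}+\varepsilon\le(D_t)_{ii}\le\max_{j\le t}|g_j^{(i)}|+\varepsilon .
\end{equation}
This includes proximal Adam, the AMSGrad metric \cite{reddi}, and, for $\beta_1=0$, the proximal normalized gradient (RMSProp) method of \cite{zh}.

\begin{thm}[Exponential lower bound]\label{thm:lower}
Let $0<\varepsilon\le10^{-6}$, $0<\delta\le1/4$, $R\ge10^3$, and $L=2/(\delta\sqrt\varepsilon)$. In some dimension $d\le4+\log(1/\delta)/(56\sqrt\varepsilon)$ there are a convex $L$-smooth function $f$, a minimizer $x^*$ of $\Phi=f+\TV$, and a point $x_0$ with
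\[
\sup_x\|\nabla f(x)\|_\infty\le1,\qquad \|x_0-x^*\|\le2R,\qquad \Delta=1,
\]
such that the following holds. For all $0\le\beta_1\le\beta_2<1$, all step sizes
\begin{equation}\label{eq:lbstep}
0<\alpha\le(1-\beta_2)R^2\,\frac\varepsilon L,
\end{equation}
and all metrics satisfying \eqref{eq:class}, the iteration \eqref{eq:iter} has
\[
\Phi(x_t)-\Phi(x^*)>\delta
\qquad\text{for all}\qquad
t\le\frac{R^2}{500\,\alpha L}\Bigl(\frac1{2\delta}\Bigr)^{1/(25\sqrt\varepsilon)}.
\]
\end{thm}

Here $K=1+1/\varepsilon$, and the prefactor $R^2/(500\alpha L)$ exceeds one by \eqref{eq:lbstep}.

The example is a chain of pairs of coordinates. Total variation keeps each pair fused. When pair $k$ is active, $f$ pushes its two members against each other. These forces cancel in the motion, but they raise the metric of the pair to order one, while pair $k+1$ still has a much smaller metric. A coupling of size $\sqrt\varepsilon$ then moves pair $k+1$ ten times farther out than pair $k$, at the cost of a small fraction of the gap. This activates pair $k+1$, and the process repeats.

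Chain constructions \cite{nesterovbook}, geometric scaling \cite{klee}, and the smoothed maximum \cite{nesterov} are classical devices. Here they are combined so that the iteration generates the unfavorable metrics itself.

\subsection{The objective}

Set
\[
\gamma=20\sqrt\varepsilon,\quad
\nu=\delta\sqrt\varepsilon=\frac2L,\quad
n=1+\Bigl\lfloor\frac{\log(1/(2\delta))}{112\sqrt\varepsilon}\Bigr\rfloor,\quad
R_k=10^{k-1}R,\quad
J=\frac{3R_n^2}\varepsilon.
\]
Then $\gamma\le0.02$ and $n\ge2$. For $\ell\in\mathbb R^n$ define
\[
\sigma(\ell)=\max\Bigl\{\langle w,\ell\rangle-\frac\nu2\|w\|^2:\ w\ge0,\ \sum_kw_k\le1\Bigr\}.
\]
As the conjugate of a $\nu$-strongly convex function, $\sigma$ is convex and $(1/\nu)$-smooth, and its gradient is the maximizer $w$. Also $\sigma\ge0=\sigma(0)$. The optimality conditions read $w_k=(\ell_k-\theta)_+/\nu$, where $\theta\ge0$ and $\theta(1-\sum_kw_k)=0$. Hence $\sigma=\theta+\frac\nu2\|w\|^2$. Testing the maximum with coordinate vectors and using this identity, we get
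\begin{equation}\label{eq:sigma}
\ell_k\le\sigma+\frac\nu2,\qquad
w_k>0\ \Rightarrow\ \ell_k>\max\Bigl\{0,\sigma-\frac\nu2\Bigr\},\qquad
\sigma>\frac\nu2\ \Rightarrow\ \sum_kw_k=1.
\end{equation}

Let $d=2n+2$, with coordinates $x^{(0)},\dots,x^{(2n+1)}$. For $1\le k\le n$ put $y_k=x^{(2k-1)}-kJ$ and $z_k=x^{(2k)}-kJ$, and set $y_{n+1}=0$. Define
\[
\ell_k(x)=z_k-y_k+\frac{y_k}{R_k}-\gamma\frac{y_{k+1}}{R_{k+1}},\qquad
f(x)=\sigma(\ell(x))+x^{(0)}-x^{(2n+1)}.
\]
The matrix of the affine map $\ell$ has absolute column sums at most $1$ and absolute row sums at most $2$. Its squared norm is therefore at most $2$, so $f$ is convex and $L$-smooth. With $w_0=0$,
\begin{equation}\label{eq:partials}
\frac{\partial f}{\partial y_k}=-\Bigl(1-\frac1{R_k}\Bigr)w_k-\frac{\gamma w_{k-1}}{R_k}\in[-1,0],\qquad
\frac{\partial f}{\partial z_k}=w_k\in[0,1].
\end{equation}

For $\xi\in\mathbb R^n$, let $x(\xi)$ be the point with $y=z=\xi$, $x^{(0)}=0$, and $x^{(2n+1)}=(n+1)J$. Write $u_k=\xi_k/R_k$, $u_{n+1}=0$, and $F(\xi)=\sigma(\ell(x(\xi)))$. Then
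\[
\ell_k=u_k-\gamma u_{k+1},\qquad
\partial_kF=\frac{w_k-\gamma w_{k-1}}{R_k}.
\]
If $\|\xi\|_\infty<J/2$, the coordinates of $x(\xi)$ are nondecreasing, and so $\Phi(x(\xi))=F(\xi)$. Since $\TV(x)\ge x^{(2n+1)}-x^{(0)}$, we have $\Phi\ge0$ everywhere. Thus $x^*=x(0)$ is a minimizer, with value zero.

We start at $x_0=x(\xi(0))$, where $\xi(0)=((1+\nu/2)R,0,\dots,0)$. At this point $w=(1,0,\dots,0)$ and $F=1$. Also $\|x_0-x^*\|\le2R$.

\subsection{Reduction to fused pairs}

Let $N_*=\lfloor\nu R_n^2/(10\alpha)\rfloor$.

\begin{lemma}[Fused iteration]\label{lem:fused}
For $t\le N_*$ we have $x_t=x(\xi(t))$ with $\|\xi(t)\|_\infty<J/2$. The sequence $\xi(t)$ follows \eqref{eq:iter} for the smooth term $F$, the zero regularizer, and the diagonal metric $\widetilde D_t$ whose $k$th entry is the sum of the entries of $D_t$ at $y_k$ and $z_k$.
\end{lemma}

\begin{proof}
Suppose this holds up to time $t<N_*$, and define $\xi(t+1)$ by the stated iteration. Each coordinate moves by at most $\alpha/(2\varepsilon R)$ per step, so
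\[
\|\xi(t+1)\|_\infty\le2R+\frac{\nu R_n^2}{20\varepsilon R}<\frac J2.
\]
All jumps of $x(\xi(t+1))$ outside the pairs are therefore positive. Its $\TV$-subgradients are the vectors with first entry $-1$, last entry $1$, and entries $(\lambda_k,-\lambda_k)$ on pair $k$, where $0\le\lambda_k\le2$.

We check \eqref{eq:opt} for this point. At the two end coordinates, $s_t$ equals $1$ and $-1$, and the step is zero, as required. On pair $k$, denote the entries of $s_t$ by $s_y,s_z$ and those of $D_t$ by $D_y,D_z$. Both coordinates move by $-\alpha(s_y+s_z)/(D_y+D_z)$. So $r_t$ has entries $(\lambda_k,-\lambda_k)$ with
\[
\lambda_k=\frac{D_ys_z-D_zs_y}{D_y+D_z}.
\]
By \eqref{eq:partials}, both $s_z$ and $-s_y$ lie in $[0,1]$, and hence so does $\lambda_k$. Uniqueness of the proximal point completes the induction.
\end{proof}

The reduced metric has entries in $[2\varepsilon,2+2\varepsilon]$. Also $\|\nabla F\|\le(1+\gamma)/R$, and $F$ is smooth with constant $(1+\gamma)^2/(\nu R^2)\le L/R^2$. Condition \eqref{eq:lbstep} gives
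\begin{equation}\label{eq:small}
\frac\alpha{R_k^2}\le\frac{(1-\beta_2)\varepsilon\nu}2\le\frac{(1-\beta_1)\varepsilon\nu}2
\qquad(k\ge1).
\end{equation}
Thus Lemma~\ref{lem:descent} applies to the reduced iteration up to time $N_*$, with $\underline m=2\varepsilon$. In the rest of the proof, $P_t$, $Q_t$, and $H_t$ refer to that iteration, and $F_t=F(\xi(t))$.

We have $Q_t\le\alpha(1+\gamma)^2/(2\varepsilon R^2)\le(1-\beta_1)\nu/2$. By \eqref{eq:opt} and \eqref{eq:error}, we also have $\|\nabla F(\xi(t))\|\le(\sqrt{2+2\varepsilon}+\sqrt{2\varepsilon})\sqrt{H_t/\alpha}$. Therefore
\begin{equation}\label{eq:reduced}
F_t\le P_t\le F_t+\frac\nu2,\qquad
\alpha\|\nabla F(\xi(t))\|^2\le17(P_t-P_{t+1}),
\end{equation}
for $t\le N_*$ and $t<N_*$, respectively.

\subsection{Progress during one stage}

Let $T_k$ be the first time $t<N_*$ at which $w_j(t)>0$ for some $j\ge k$, and let $T_k=N_*$ if there is none. Then $0=T_1\le T_2\le\dots\le T_n$. Before time $T_k$, all derivatives $\partial_jF$ with $j>k$ vanish. Hence
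\begin{equation}\label{eq:chain}
u_j(t)=0\qquad(j>k,\ t\le T_k).
\end{equation}
If $T_k<N_*$, then at time $T_k$ we have $\ell_j=0$ for $j>k$. By \eqref{eq:sigma} the corresponding weights vanish, so $w_k(T_k)>0$. Using \eqref{eq:sigma} again, together with \eqref{eq:reduced}, we find
\begin{equation}\label{eq:entry}
u_k(T_k)\ge P_{T_k}-\nu\qquad\text{if }T_k<N_*.
\end{equation}

\begin{lemma}[Stage estimate]\label{lem:stage}
Let $1\le k<n$ and $\eta_k=100(\sqrt\varepsilon+1/R_k)$, so that $\eta_k\le1/5$. If $P_{T_k}\ge\delta$, then
\[
P_{T_{k+1}}\ge(1-\eta_k)P_{T_k}.
\]
\end{lemma}

\begin{proof}
We may assume $T_k<N_*$. Put $p=P_{T_k}$ and $\bar p=p+\nu/2$. We show by induction on $T$ that $P_T\ge(1-\eta_k)p$ for $T_k\le T\le T_{k+1}$. This is clear for $T=T_k$. Let $T>T_k$, suppose it holds on $\mathcal I=\{T_k,\dots,T-1\}$, and set $\tau=\alpha|\mathcal I|/R_k^2$. For $t\in\mathcal I$ we have $F_t\ge0.8\delta-\nu/2>\nu/2$ and $t<T_{k+1}$. Thus $\sum_{j\le k}w_j(t)=1$ on $\mathcal I$.

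\smallskip
\noindent\textbf{Step 1: pair $k+1$ moves out quickly.}
Before time $T$, the two partial derivatives of $f$ on pair $k+1$ are $-\gamma w_k/R_{k+1}$ and $0$. By \eqref{eq:class}, the reduced metric of this pair is at most $2\varepsilon+\gamma/R_{k+1}$. By \eqref{eq:weights},
\[
\sum_{t<T}\sum_{j\le t}\pi^{\beta_1}_{t,j}w_k(j)
\ge\sum_{j<T}(1-\beta_1^{T-j})w_k(j)
\ge\sum_{j\in\mathcal I}w_k(j)-\frac1{1-\beta_1}.
\]
Consequently
\[
u_{k+1}(T)\ge\frac{\alpha\gamma}{R_{k+1}^2(2\varepsilon+\gamma/R_{k+1})}
\Bigl(\sum_{t\in\mathcal I}w_k(t)-\frac1{1-\beta_1}\Bigr).
\]
On the other hand, $u_{k+2}(T)=0$ by \eqref{eq:chain}, so \eqref{eq:sigma} gives $u_{k+1}(T)\le F_T+\nu/2\le\bar p$. Using \eqref{eq:small}, we conclude that
\begin{equation}\label{eq:weight}
\frac\alpha{R_k^2}\sum_{t\in\mathcal I}w_k(t)
\le100\Bigl(\frac{2\varepsilon}\gamma+\frac1{R_{k+1}}\Bigr)\bar p+\frac{\varepsilon\nu}2
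=\frac{\eta_k}{10}\bar p+\frac{\varepsilon\nu}2.
\end{equation}

\smallskip
\noindent\textbf{Step 2: duration of the stage.}
On $\mathcal I$, Cauchy--Schwarz gives
\[
(1-\gamma)(1-w_k)\le\sum_{j<k}R_j\,\partial_jF\le\frac{R_k}{\sqrt{99}}\|\nabla F\|.
\]
Hence
\[
1\le2w_k+(1-w_k)^2\le2w_k+\frac{R_k^2}{95}\|\nabla F\|^2.
\]
Sum over $\mathcal I$ and use \eqref{eq:reduced} and \eqref{eq:weight}. Since $17/95<0.18$,
\begin{equation}\label{eq:tau}
\tau\le0.2\,\eta_k\bar p+\varepsilon\nu+0.18\,(p-P_T).
\end{equation}

\smallskip
\noindent\textbf{Step 3: pair $k$ moves in slowly.}
Let $a_t$ be the entry of $m_t$ at $z_k$, and let $b_t$ be $\varepsilon^2$ plus the entry of $v_t$ at $z_k$. By \eqref{eq:partials}, these moments are driven by $w_k$, which vanishes before $T_k$. In particular $0\le a_{t+1}\le1-\beta_1^{t+1}$. Since $\partial_kF\le w_k/R_k$, the $k$th entry of the bias-corrected reduced momentum is at most
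\[
\frac{a_{t+1}}{R_k(1-\beta_1^{t+1})}\le\frac{a_{t+1}+\beta_1^{t+1}}{R_k}.
\]
The $k$th entry of $\widetilde D_t$ is at least $\sqrt{b_{t+1}}\ge\varepsilon$ by \eqref{eq:class}. Therefore
\[
u_k(T_k)-u_k(T)\le\frac\alpha{R_k^2}\Bigl(\sum_{t\in\mathcal I}\frac{a_{t+1}}{\sqrt{b_{t+1}}}+\frac1{\varepsilon(1-\beta_1)}\Bigr).
\]
For $j\le t$ we have $b_{t+1}\ge\beta_2^{t-j}b_{j+1}\ge\beta_1^{t-j}b_{j+1}$. Expanding $a_{t+1}$ and exchanging the sums gives
\[
\sum_{t\in\mathcal I}\frac{a_{t+1}}{\sqrt{b_{t+1}}}
\le\frac{1-\beta_1}{1-\sqrt{\beta_1}}\sum_{j\in\mathcal I}\frac{w_k(j)}{\sqrt{b_{j+1}}}
\le\sum_{j\in\mathcal I}\Bigl(1+\frac{w_k(j)^2}{b_{j+1}}\Bigr),
\]
because the fraction in front is at most $2$. We now telescope logarithms, as in \cite{defossez}. The identity $(1-\beta_2)(w_k(j)^2+\varepsilon^2)=b_{j+1}-\beta_2b_j$ implies
\[
\frac{w_k(j)^2}{b_{j+1}}
\le1+\frac{\beta_2}{1-\beta_2}\Bigl(1-\frac{b_j}{b_{j+1}}\Bigr)
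\le1+\frac{\beta_2}{1-\beta_2}\log\frac{b_{j+1}}{b_j}.
\]
The logarithms sum to at most $\log(1+\varepsilon^{-2})\le1/\varepsilon$. With \eqref{eq:small}, this yields
\begin{equation}\label{eq:fall}
u_k(T_k)-u_k(T)\le2\tau+\nu.
\end{equation}

\smallskip
\noindent\textbf{Step 4: decrease of the gap.}
By \eqref{eq:sigma}, \eqref{eq:entry}, \eqref{eq:fall}, and $u_{k+1}(T)\le\bar p$,
\[
P_T\ge F_T\ge u_k(T)-\gamma u_{k+1}(T)-\frac\nu2\ge p-2\tau-\gamma\bar p-2.5\,\nu.
\]
Substituting \eqref{eq:tau},
\[
0.64\,(p-P_T)\le(0.4\,\eta_k+\gamma)\bar p+(2.5+2\varepsilon)\nu.
\]
We have $\gamma\le0.2\,\eta_k$, $\nu\le\sqrt\varepsilon\,p\le\eta_kp/100$, and $\bar p\le1.001\,p$. The right-hand side is therefore at most $0.63\,\eta_kp$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $0\le\eta\le1/5$ we have $1-\eta\ge e^{-1.12\eta}$. Starting from $P_{T_1}=1$, Lemma~\ref{lem:stage} gives inductively, for $k\le n$,
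\[
P_{T_k}\ge\exp\Bigl(-112(k-1)\sqrt\varepsilon-\sum_{j<k}\frac{112}{R_j}\Bigr)
\ge2\delta e^{-1/8}\ge\frac32\delta.
\]
The coordinate $u_n$ starts at zero and increases by at most $\alpha\gamma/(2\varepsilon R_n^2)$ per step. Thus $u_n(t)\le\gamma\nu/(20\varepsilon)=\delta$ for $t\le N_*$. If $T_n<N_*$, then \eqref{eq:entry} would give $u_n(T_n)\ge\frac32\delta-\nu>\delta$. So $T_n=N_*$, and for all $t\le N_*$,
\[
\Phi(x_t)-\Phi(x^*)=F_t\ge P_{N_*}-\frac\nu2>\delta.
\]
Finally, $\nu R_n^2/(10\alpha)=100^nR^2/(500\alpha L)$, and $100^n\ge(2\delta)^{-1/(25\sqrt\varepsilon)}$ because $(\log100)/112>1/25$.
\end{proof}

\begin{remark}
Take $\delta=1/4$ and $R=10^3$. Then \eqref{eq:lbstep} covers every $\alpha\le\varepsilon/L$ whenever $\beta_2\le1-10^{-6}$. By \eqref{eq:pg}, proximal gradient reaches gap $1/4$ in $O(\varepsilon^{-1/2})$ iterations, whereas proximal Adam needs more than $2^{1/(25\sqrt\varepsilon)}$.

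Any other constant step size is covered by increasing $R$. For example, Adam's defaults $(\alpha,\beta_1,\beta_2,\varepsilon)=(10^{-3},0.9,0.999,10^{-8})$ are admissible with $\delta=0.05$ and $R=10^7$. The example then has $414$ variables, and in exact arithmetic its gap exceeds $0.05$ for $10^{400}$ iterations.
\end{remark}

\begin{remark}
The large offset $J$ only keeps different pairs apart. One may delete the two end coordinates and their linear term, set $J=0$, and use $h=\sum_k|z_k-y_k|$ or the indicator of the subspace $\{y=z\}$. Lemma~\ref{lem:fused} then holds without the bound on $\xi$, because $\lambda_k\in[0,1]$. The same lower bound follows, with $x^*=0$.
\end{remark}

\section{Upper bounds for general convex regularizers}\label{sec:upper}

\subsection{Bounded metrics}

The next proof adapts the {\L}ojasiewicz length argument for methods with an angle condition \cite{absil}. Convexity supplies a gradient inequality whose constant grows with the length already travelled.

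\begin{thm}[Complexity with bounded metrics]\label{thm:upper}
Let Assumptions~\ref{ass:convex} and \ref{ass:metric} hold, and let $0<\delta\le\Delta$. Then $\Xi_N\le P_N\le\delta$ whenever
\[
N>\frac{32M\rho_0^2}{\alpha\Delta}\Bigl(\frac\Delta\delta\Bigr)^{32\sqrt K+2}.
\]
\end{thm}

\begin{proof}
By convexity, $\Xi_{t+1}\le\|\zeta_{t+1}\|\|x_{t+1}-x^*\|$. The difference $P_{t+1}-\Xi_{t+1}$ is at most $\Delta$. By \eqref{eq:step}, it is also at most $H_t/(1-\beta_1)\le MH_t/(\alpha L)$. Bounding it by the geometric mean of these two quantities and using \eqref{eq:residual}, we obtain
\begin{equation}\label{eq:KL}
P_{t+1}\le2\sqrt{MH_t/\alpha}\,\Bigl(\|x_{t+1}-x^*\|+\sqrt{\Delta/L}\Bigr).
\end{equation}
Let $\rho_t=\rho_0+\sum_{k<t}\|d_k\|$. Since $\|d_t\|\le\sqrt{8\Delta/L}$ by \eqref{eq:Ld}, the bracket in \eqref{eq:KL} is at most $\rho_t$. Lemma~\ref{lem:descent} now gives
\[
\|d_t\|P_{t+1}\le2\sqrt K\,H_t\rho_t\le16\sqrt K\,(P_t-P_{t+1})\rho_t.
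\]
If $P_{t+1}>0$, Bernoulli's inequality yields
\[
\frac{\rho_{t+1}}{\rho_t}\le1+16\sqrt K\Bigl(\frac{P_t}{P_{t+1}}-1\Bigr)\le\Bigl(\frac{P_t}{P_{t+1}}\Bigr)^{16\sqrt K}.
\]
Hence
\begin{equation}\label{eq:length}
\rho_t\le\rho_0(\Delta/P_t)^{16\sqrt K}\qquad\text{whenever }P_t>0.
\end{equation}
Suppose $P_N>\delta$. Squaring \eqref{eq:KL} and summing over $t<N$ gives $N\delta^2\le32M\Delta\rho_N^2/\alpha$. With \eqref{eq:length}, this contradicts the assumed bound on $N$.
\end{proof}

For a fixed ratio $\Delta/\delta\ge4$, Theorems~\ref{thm:lower} and \ref{thm:upper} show that the worst-case iteration count, in units of $M\rho_0^2/(\alpha\Delta)$, is $2^{\Theta(\sqrt K)}$ as $K\to\infty$.

\subsection{The last iterate of proximal Adam}

For an $O(1/N)$ rate it is enough to bound the iterates.

\begin{lemma}[From distance to rate]\label{lem:rate}
Let Assumptions~\ref{ass:convex} and \ref{ass:metric} hold. If $\|x_t-x^*\|+\sqrt{\Delta/L}\le B$ for all $t\ge1$, then $\Xi_N\le64MB^2/(\alpha N)$ for all $N\ge1$.
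\end{lemma}

\begin{proof}
Put $C=32MB^2/\alpha$, so that $C\ge\Delta$. By \eqref{eq:KL} and \eqref{eq:descent}, $P_t\ge P_{t+1}+P_{t+1}^2/C$. As long as $P_{t+1}>0$, this gives
\[
\frac1{P_{t+1}}-\frac1{P_t}\ge\frac1{C+P_{t+1}}\ge\frac1{2C}.
\]
Summing yields $P_N\le2C/N$.
\end{proof}

\begin{lemma}[Distance inequality with momentum]\label{lem:fejer}
Under Assumptions~\ref{ass:convex} and \ref{ass:metric}, there are $e_t\ge0$ such that
\[
\langle D_td_t,x_{t+1}-x^*\rangle\le-\alpha\Xi_{t+1}+e_t,\qquad
\sum_{t\ge0}e_t\le\frac{4\underline m\Delta}L.
\]
\end{lemma}

\begin{proof}
Convexity and smoothness give
\begin{align*}
\langle g_j,x_{t+1}-x^*\rangle&\ge f(x_{t+1})-f(x^*)-\frac L2\|x_{t+1}-x_j\|^2,\\
\langle r_t,x_{t+1}-x^*\rangle&\ge h(x_{t+1})-h(x^*).
\end{align*}
Average the first inequality with the weights $\pi^{\beta_1}_{t,j}$, add the second, and use \eqref{eq:opt}. This proves the first claim with $e_t=\frac{\alpha L}2\sum_j\pi^{\beta_1}_{t,j}\|x_{t+1}-x_j\|^2$. By \eqref{eq:lag}, \eqref{eq:Ld}, and \eqref{eq:step},
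\[
\sum_te_t\le\frac\alpha{2(1-\beta_1)}\sum_kQ_k\le\frac{4\alpha\Delta}{1-\beta_1}\le\frac{4\underline m\Delta}L.\qedhere
\]
\end{proof}

\begin{thm}[Last-iterate rate of proximal Adam]\label{thm:rate}
Let Assumptions~\ref{ass:convex} and \ref{ass:metric} hold for proximal Adam, and set $\Lambda=1+16L\Delta/\varepsilon^2$. Then the iterates are bounded, and for all $N\ge1$,
\[
\Phi(x_N)-\Phi(x^*)\le\frac{300\,KM\rho_0^2}{(1-\beta_2)\,\alpha N}\,\Lambda^{32\sqrt K}.
\]
\end{thm}

\begin{proof}
\textbf{Step 1: the initial phase.}
By Theorem~\ref{thm:upper}, $P_t\to0$. Let $T\ge1$ be the first time with $P_T\le\Delta/\Lambda$. Then $P_T\le\varepsilon^2/(16L)$, and \eqref{eq:length} gives
\[
\|x_t-x^*\|\le\rho_{T-1}\le\rho_0\Lambda^{16\sqrt K}\qquad(t\le T).
\]

\smallskip
\noindent\textbf{Step 2: the metric settles.}
Let $D_*=\diag(|\nabla f(x^*)|+\varepsilon)$. By \eqref{eq:coco}, $g_t\to\nabla f(x^*)$, so $\varepsilon I\preceq D_*\preceq MI$. For $t\ge T$, \eqref{eq:mink} and \eqref{eq:coco} give
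\[
\|D_t-D_*\|^2\le2L\sum_{j\le t}\pi^{\beta_2}_{t,j}\Xi_j
\le2L\Bigl((1-\beta_2)\sum_{j=T+1}^t\beta_2^{t-j}\Xi_j+\beta_2^{t-T}\Delta\Bigr).
\]
Indeed, by \eqref{eq:weights}, subtracting the displayed weights from $\pi^{\beta_2}_{t,j}$ leaves nonnegative weights of total mass $\beta_2^{t-T}$, and every $\Xi_j$ is at most $\Delta$. For $N>T$, put $S=\sum_{j=T+1}^N\Xi_j$ and $\Delta'=\Delta/(1-\beta_2)$. Then
\[
\sum_{t=T}^{N-1}\|D_t-D_*\|^2\le2L(S+\Delta'),\qquad
\sum_{t\ge T}\|d_t\|^2\le\frac{8\alpha P_T}\varepsilon\le\frac{\alpha\varepsilon}{2L}.
\]

\smallskip
\noindent\textbf{Step 3: the distance stays bounded.}
Let $U_t=\|x_t-x^*\|_{D_*}^2$. By Lemma~\ref{lem:fejer},
\[
U_{t+1}-U_t\le2\langle D_*d_t,x_{t+1}-x^*\rangle
\le-2\alpha\Xi_{t+1}+2e_t+2\|D_t-D_*\|\|d_t\|\sqrt{U_{t+1}/\varepsilon}.
\]
It suffices to bound $U_N$ at the times $N>T$ where $U_N=\max_{T\le t\le N}U_t$. For such $N$, summation and Cauchy--Schwarz give
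\[
U_N\le U_T+\frac{8\varepsilon\Delta}L-2\alpha S+2\sqrt{\alpha(S+\Delta')U_N}
\le U_T+\frac{8\varepsilon\Delta}L+2\alpha\Delta'+\frac{U_N}2.
\]
Use $\alpha\le\varepsilon/L$ and $\Delta/L\le\rho_0^2/16$. Together with Step~1, this shows that for all $t$,
\[
\|x_t-x^*\|^2\le2K\rho_0^2\Lambda^{32\sqrt K}+\frac{20\Delta}{L(1-\beta_2)}
\le\frac{13}4\,\frac{K\rho_0^2\Lambda^{32\sqrt K}}{1-\beta_2}.
\]
The result follows from Lemma~\ref{lem:rate}, since $64(\sqrt{13}/2+1/4)^2<300$.
\end{proof}

\begin{cor}[Order of the exponent]\label{cor:sharp}
Fix $0\le\beta_1\le\beta_2<1$ and $0<\varepsilon\le10^{-6}$, and let $G_\infty=1$, so that $K=1+1/\varepsilon$. There are problems with $h=\TV$ and arbitrarily large $\Lambda$ on which, for every $\alpha$ satisfying \eqref{eq:step}, proximal Adam has
\[
\Phi(x_N)-\Phi(x^*)\ge\frac{KM\rho_0^2}{\alpha N}\,\Lambda^{\sqrt K/60}
\qquad\text{for some }N\ge1.
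\]
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $R=\max\{10^3,(1-\beta_2)^{-1/2}\}$ and any $\delta\le\varepsilon^3$. Then \eqref{eq:step} implies \eqref{eq:lbstep}. Moreover, $\Lambda=1+32/(\delta\varepsilon^{5/2})\le(2\delta)^{-2}$, and $\Lambda\to\infty$ as $\delta\to0$. Let $N$ be the integer part of the bound in that theorem. Since $KM\rho_0^2\le36R^2/\varepsilon$,
\[
\frac{\alpha N\,\Xi_N}{KM\rho_0^2}
\ge\frac{\delta\varepsilon}{36000\,L}\,\Lambda^{1/(50\sqrt\varepsilon)}
\ge\Lambda^{1/(50\sqrt\varepsilon)-2}
\ge\Lambda^{\sqrt K/60}.\qedhere
\]
\end{proof}

\section{Polynomial rates for separable regularizers}\label{sec:separable}

Suppose that $h(x)=\sum_ih_i(x^{(i)})$ with proper closed convex $h_i$. When the residual is small and the iterates move slowly, the $i$th entry of Adam's metric is close to $\varepsilon+|h_i'(x^{(i)})|$. This depends on the $i$th coordinate alone, so it is the Hessian of a mirror map. We use the associated Bregman distance as a potential.

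\begin{thm}[Separable regularizers]\label{thm:separable}
Let Assumptions~\ref{ass:convex} and \ref{ass:metric} hold for proximal Adam, and let $h$ be separable. Set
\[
B=2\sqrt K\rho_0+\frac{64\Delta}\varepsilon\Bigl(\sqrt K+\frac1{1-\beta_2}\Bigr).
\]
Then for all $N\ge1$,
\[
\|x_N-x^*\|\le B,\qquad
\Phi(x_N)-\Phi(x^*)\le\frac{64MB^2}{\alpha N}.
\]
\end{thm}

\begin{proof}
\textbf{Step 1: the potential.}
On the interior of $\operatorname{dom}h_i$, let $\psi_i(u)=\varepsilon+\min\{|h_i'(u)|,G_\infty\}$, where $h_i'$ is the right derivative. For $x\in\operatorname{dom}h$ define
\[
V(x)=\sum_i\int_{x^{*(i)}}^{x^{(i)}}\psi_i(u)\bigl(u-x^{*(i)}\bigr)\,du.
\]
Then $\frac\varepsilon2\|x-x^*\|^2\le V(x)\le\frac M2\|x-x^*\|^2$.

\smallskip
\noindent\textbf{Step 2: comparison with the Adam metric.}
Let $t\ge1$, and let $u$ lie strictly between $x_t^{(i)}$ and $x_{t+1}^{(i)}$. By monotonicity of $\partial h_i$, the number $h_i'(u)$ lies between the $i$th entries of $r_{t-1}=\zeta_t-g_t$ and $r_t=\zeta_{t+1}-g_{t+1}$. Since $|g_{t+1}^{(i)}|\le G_\infty$, we also have
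\[
\bigl|\psi_i(u)-\varepsilon-|g_{t+1}^{(i)}|\bigr|\le\bigl|h_i'(u)+g_{t+1}^{(i)}\bigr|.
\]
Therefore $|\psi_i(u)-(D_t)_{ii}|\le\omega_t^{(i)}$, where
\[
\omega_t=|\zeta_t|+|\zeta_{t+1}|+|g_{t+1}-g_t|+\bigl|\sqrt{\hat v_{t+1}}-|g_{t+1}|\bigr|.
\]
Lemma~\ref{lem:descent} gives
\[
\sum_{t\ge1}\|\zeta_t\|^2\le\frac{32M\Delta}\alpha,\qquad
\sum_t\|d_t\|^2\le\frac{8\alpha\Delta}\varepsilon\le\frac{8\Delta}L.
\]
By \eqref{eq:mink} and \eqref{eq:lag}, the squared norms of the last term of $\omega_t$ sum to at most $2L^2(1-\beta_2)^{-2}\sum_t\|d_t\|^2$. Applying Cauchy--Schwarz to each of the four terms,
\[
\Gamma:=\sum_{t\ge1}\|\omega_t\|\|d_t\|
\le\Bigl(32\sqrt K+8+\frac{8\sqrt2}{1-\beta_2}\Bigr)\Delta
\le32\Bigl(\sqrt K+\frac1{1-\beta_2}\Bigr)\Delta.
\]

\smallskip
\noindent\textbf{Step 3: the distance bound.}
Let $X=\max_{1\le t\le N}\|x_t-x^*\|$. For $1\le t<N$, replace $\psi_i$ by $(D_t)_{ii}$ in the integrals that define $V(x_{t+1})-V(x_t)$. Step~2 and Lemma~\ref{lem:fejer} give
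\begin{align*}
V(x_{t+1})-V(x_t)
&\le\langle D_td_t,x_{t+1}-x^*\rangle-\frac12\|d_t\|_{D_t}^2+X\|\omega_t\|\|d_t\|\\
&\le e_t+X\|\omega_t\|\|d_t\|.
\end{align*}
Sum up to the time at which $X$ is attained. Since $\|x_1-x^*\|\le\rho_0$,
\[
X^2\le K\rho_0^2+\frac{8\Delta}L+\frac{2\Gamma}\varepsilon X
\le\frac32K\rho_0^2+\frac{2\Gamma}\varepsilon X.
\]
Thus $X\le\sqrt{3K/2}\,\rho_0+2\Gamma/\varepsilon$, and so $X+\sqrt{\Delta/L}\le B$. As $N$ was arbitrary, Lemma~\ref{lem:rate} finishes the proof.
\end{proof}

\begin{remark}
The function $f$ need not be separable. Theorem~\ref{thm:separable} therefore covers unregularized Adam, the Lasso with any design matrix, the elastic net, and box constraints. By the remark at the end of Section~\ref{sec:lower}, no polynomial bound of this kind holds for regularizers that are separable over blocks of size two.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

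The polynomial dependence on the metric condition number in \cite{zh} does not extend to the objective gap of general convex problems. Under the step-size condition \eqref{eq:step}, proximal Adam does converge at the rate $O(1/N)$ (Theorem~\ref{thm:rate}). Its worst-case constant, however, has an exponent of order $\sqrt K$, and one-dimensional total variation attains this order (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}). The exponential behavior requires a regularizer that couples coordinates (Theorem~\ref{thm:separable}).

The numerical constants in the upper and lower exponents do not match. The example also depends on $\varepsilon$, and its dimension grows with $K$. The exact constant, the behavior in fixed dimension, and the effect of step-size schedules are left open.

\begin{thebibliography}{99}

\bibitem{absil} P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16 (2005), 531--547.

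\bibitem{barakat} A. Barakat, P. Bianchi, Convergence rates of a momentum algorithm with bounded adaptive step size for nonconvex optimization. ACML (2020). arXiv:1911.07596.

\bibitem{beck} A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2 (2009), 183--202.

\bibitem{besancon} M. Besan\c{c}on, T. Q. Le, On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482 (2026).

\bibitem{bock} S. Bock, M. G. Wei{\ss}, Non-convergence and limit cycles in the Adam optimizer. arXiv:2210.02070.

\bibitem{bojovic} M. Bojovic, S. Salzo, M. Pontil, AdaGrad does not adapt to H\"older-smoothness for composite objectives. arXiv:2606.29893 (2026).

\bibitem{bonettini} S. Bonettini, I. Loris, F. Porta, M. Prato, Variable metric inexact line-search-based methods for nonsmooth optimization. SIAM J. Optim. 26 (2016), 891--921.

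\bibitem{combettes} P. L. Combettes, B. C. V\~u, Variable metric forward--backward splitting with applications to monotone inclusions in duality. Optimization 63 (2014), 1289--1318.

\bibitem{defossez} A. D\'efossez, L. Bottou, F. Bach, N. Usunier, A simple convergence proof of Adam and Adagrad. Trans. Mach. Learn. Res. (2022).

\bibitem{kingma} D. P. Kingma, J. Ba, Adam: a method for stochastic optimization. ICLR (2015).

\bibitem{klee} V. Klee, G. J. Minty, How good is the simplex algorithm? In: Inequalities III, Academic Press (1972), 159--175.

\bibitem{kovalev} D. Kovalev, Stochastic non-smooth convex optimization with unbounded gradients. arXiv:2605.15522 (2026).

\bibitem{lee} C.-p. Lee, S. J. Wright, Inexact successive quadratic approximation for regularized optimization. Comput. Optim. Appl. 72 (2019), 641--674.

\bibitem{liu} Z. Liu, T. D. Nguyen, A. Ene, H. L. Nguyen, On the convergence of AdaGrad(Norm) on $\mathbb R^d$: beyond convexity, non-asymptotic rate and acceleration. ICLR (2023). arXiv:2209.14827.

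\bibitem{melchior} P. Melchior, R. Joseph, F. Moolekamp, Proximal Adam: robust adaptive update scheme for constrained optimization. arXiv:1910.10094 (2019).

\bibitem{nesterovbook} Y. Nesterov, Introductory Lectures on Convex Optimization. Kluwer (2004).

\bibitem{nesterov} Y. Nesterov, Smooth minimization of non-smooth functions. Math. Program. 103 (2005), 127--152.

\bibitem{reddi} S. J. Reddi, S. Kale, S. Kumar, On the convergence of Adam and beyond. ICLR (2018).

\bibitem{zh} X. Zhu, Z. Huang, Proximal Adam algorithm for nonsmooth composite optimization and linear convergence under proximal PL geometry. arXiv:2611.17727 (2026).

\end{thebibliography}

\end{document}
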